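\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}
\newtheorem{es}[teo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\frakF}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\oQ}{\overline{Q}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Rates and Gaussian limits for estimators of the nucleation\\ in birth--and--growth processes}
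\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary ergodic random closed set in $\R^d$ grows by an unknown compact Minkowski addend with a known bound, while an independent stationary nucleation occurs. The paper studies the Aletti--Bongiorno--Capasso estimator of the nucleation hitting function, at test sets that miss the grown set with positive probability. Under joint ergodicity, consistency is proved without regularity assumptions. Under polynomial strong mixing of the nucleation, and for test sets that are unions of balls of a fixed radius, the estimator has the same Gaussian limit as if the growth were known, provided $d\le4$. This can fail for every $d\ge5$, and for a one--point test set the convergence can be arbitrarily slow. A corrected estimator is shown to have that Gaussian limit, under the same mixing condition, in every dimension and whatever the shape of the test set.
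\end{abstract}

\section*{Introduction}

Two successive pictures $X$ and $Y$ of a crystallizing material differ for two reasons: the old crystals have grown, and new ones have been born. Aletti, Bongiorno and Capasso \cite{abc,abc2} describe this by the equation $Y=(X+G)\cup B$, where the compact set $G$ is the growth and the random closed set $B$ is the nucleation. The set $G$ is unknown, and $X+G$ hides a part of $B$. In \cite{abc}, $G$ is estimated by a Minkowski difference $\hG_W$ computed in a window $W$. The probability $Q_B(C)$ that $B$ misses a compact test set $C$ is then estimated by the ratio of the frequencies with which translates of $C$ miss $Y$ and $X+\hG_W$. The main theorem of \cite{abc} states that, in an ergodic setting and for regular closed $X$, $Y$ and $G$, this ratio converges almost surely for each fixed $C$.

The later accounts \cite{abc3,abc4} also concern consistency, and we know of no rate or limit law for this estimator. For a random set that is observed directly, uniform laws of large numbers and central limit theorems are classical (cf.\ \cite{bad,hei,mol87,mol97}). Limit laws for the Minkowski difference of a convex body and an independent sample are given in \cite{mm}. These results do not control the effect of inserting $\hG_W$, which may be an arbitrary compact set and is computed from the same data as the ratio.

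This paper determines the size of that effect. We take $G$ non--random and contained in a known compact set, $B$ stationary and independent of $X$, and $C$ such that $X+G$ misses it with positive probability. First, we prove consistency when $(X,B)$ is jointly ergodic, with no regularity of the sets and no maximality of $G$. For an ergodic $B$, consistency for all ergodic $X$ turns out to be equivalent to weak mixing of $B$.

Next, let $B$ be strongly mixing at a polynomial rate, let $X$ be merely ergodic, and let $v$ be the volume of the window. For test sets that are unions of balls of a fixed radius, not knowing $G$ changes the ratio by at most the order
$$
v^{-1}\quad(d\le2),\qquad v^{-1}\log v\quad(d=3),\qquad v^{-2/(d-1)}\quad(d\ge4),
$$
and the last order is attained. Hence, for $d\le4$, the estimator has the same Gaussian limit, at rate $v^{-1/2}$, as if $G$ were known. If $B$ has a finite range of dependence, this is a functional limit theorem over those test sets, in a fixed ball, whose probability of missing $X+G$ is bounded below. Neither restriction can be removed: the limit theorem can fail for a ball when $d\ge5$, and for a one--point test set there is no universal rate in any dimension. Finally, we construct a corrected estimator for which both restrictions disappear.

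Several tools come from elsewhere. The upper bound adapts the nearest--point construction used to approximate convex bodies \cite{dud} and to build $\eps$--kernels \cite{chan,yu}, with auxiliary points placed on a grid like the portals of \cite{aro}. The two lower bounds are modelled on random circumscribed polytopes \cite{br} and on the slow decay of the missing mass \cite{bk}. Normal approximation is obtained by the method of \cite{bol}, and the correction uses a small pilot sample, as in \cite{bic}.

Section \ref{s1} collects geometric and probabilistic tools, and Section \ref{s2} sets out the model. Section \ref{s3} bounds the volume that is lost by estimating $G$ and gives the two examples. Section \ref{s4} proves the limit theorems for the hitting function of the nucleation.

\section{Preliminary results}\label{s1}

We write $|A|$ for the Lebesgue measure of $A\subseteq\R^d$, $A^c$ for its complement, $\check A=-A$, and $A+A'$ for the Minkowski sum. The closed ball of radius $r$ about the origin is $b_r$, and $\delta_H$ is the Hausdorff distance. The letter $c$ denotes positive constants that may change from line to line. For $F$ closed and $C$ compact, put
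$$
\chi_{F,C}(x)=\mathbf 1\{(x+C)\cap F=\emptyset\}.
$$
For a random closed set (RaCS) $X$, let $Q_X(C)=\Prob(X\cap C=\emptyset)$, so that $1-Q_X$ is its \emph{hitting function}. Since $X$ is closed, $Q_X(C+b_\eps)\uparrow Q_X(C)$ as $\eps\downarrow0$.

A \emph{convex averaging sequence} $\{D_n\}$ is an increasing sequence of compact convex sets whose inradii tend to infinity. If a convex set $D$ contains $b_s$, then $D+b_t\subseteq(1+t/s)D$ and, for $t<s$, $(1-t/s)D+b_t\subseteq D$. Thus the points within a fixed distance of $\partial D_n$ have volume $o(|D_n|)$. A stationary pair $(X,B)$ is \emph{jointly ergodic} if its law is ergodic under simultaneous translations. In this case, for bounded measurable $f$, the ergodic theorem (see \cite[Section 12.2]{dvj}) gives
\begin{equation}\label{erg}
\frac1{|D_n|}\int_{D_n}f(X-x,B-x)\,dx\longrightarrow\E f(X,B)\quad\text{a.s.}
\end{equation}
An ergodic RaCS $B$ is \emph{weakly mixing} if there are no $\theta\ne0$ and no non--zero square integrable $\phi(B)$ such that
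\begin{equation}\label{eig}
\phi(B-x)=e^{\ii\langle\theta,x\rangle}\phi(B)\quad\text{a.s., for every }x.
\end{equation}
Mixing implies weak mixing, and two independent ergodic RaCS are jointly ergodic if one of them is weakly mixing (see \cite{ber}).

Fix $R>0$. A \emph{test set} is a non--empty compact subset of $b_R$. For $0<\rho\le R$, the test sets that are unions of closed balls of radius $\rho$ form the family
$$
\cC_\rho=\{A+b_\rho:\ \emptyset\ne A\subseteq b_{R-\rho},\ A\text{ compact}\},
$$
which increases as $\rho$ decreases. Its members need not be convex or connected. In the next three statements, $c$ depends only on $d$, $R$ and $\rho$.

\begin{pro}\label{shell}
Let $F$ be closed and let $H$ be a closed ball of radius $R$. For $0<\eps\le\rho$ and $C,C'\in\cC_\rho$,
\begin{gather}
|\{x\in H:\rho<\dist(x,F)\le\rho+\eps\}|\le c\,\eps,\label{sh}\\
\int_H|\chi_{F,C}-\chi_{F,C'}|\,dx\le c\,\delta_H(C,C').\label{lip}
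\end{gather}
\end{pro}
\begin{proof}
Kneser's inequality \cite{kne} gives $|F'+b_{\lambda\rho}|\le\lambda^d|F'+b_\rho|$ for compact $F'$ and $\lambda\ge1$. Take $F'=F\cap(H+b_{2\rho})$. The set in \eqref{sh} lies in $(F'+b_{\rho+\eps})\setminus(F'+b_\rho)$, so its volume is at most $((1+\eps/\rho)^d-1)|b_{4R}|$.

For \eqref{lip} we may suppose $0<\eps=\delta_H(C,C')\le\rho$. Write $C=A+b_\rho$. If $x+C$ misses $F$ and $x+C'$ hits it, then $\rho<\dist(x,F+\check A)\le\rho+\eps$. Apply \eqref{sh}, and then exchange $C$ and $C'$.
\end{proof}

\begin{pro}\label{portal}
For $0<\eps\le\rho$ there is a set $P_\eps\subseteq b_{2R}$ of at most $c\,\eps^{-(d-1)/2}$ points with the following property: if $g\in b_R$ and $\|z-g\|\le\rho$, then
$$
\|z-p\|+\|p-g\|<\rho+\eps\quad\text{for some }p\in P_\eps.
$$
\end{pro}
\begin{proof}
Let $\Sigma$ be the set of points of $b_{2R}$ having at least one coordinate in $\frac{\rho}{2\sqrt d}\bbZ$, and put $\delta=\sqrt{\rho\eps}/8\le\rho/8$. Since $\Sigma$ lies in finitely many hyperplanes, it contains a $\delta$--net $P_\eps$ of at most $c\,\delta^{-(d-1)}$ points.

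Write $z=o-se$ and $g=o+se$, with $\|e\|=1$ and $0\le s\le\rho/2$. The segment $o+[-\rho/4,\rho/4]e$ lies in $b_{2R}$, and some coordinate varies along it by at least $\rho/(2\sqrt d)$. So it meets $\Sigma$, and there is $p=o+te+y\in P_\eps$ with $y\perp e$, $\|y\|\le\delta$ and $|t|\le3\rho/8$. The function $s\mapsto\|o-se-p\|+\|o+se-p\|$ is convex and even. On $[0,\rho/2]$ it is therefore at most
$$
\sqrt{(\rho/2+t)^2+\|y\|^2}+\sqrt{(\rho/2-t)^2+\|y\|^2}\le\rho+\frac{8\delta^2}{\rho}=\rho+\frac\eps8 ,
$$
where we used $\rho/2\pm t\ge\rho/8$.
\end{proof}

\begin{cor}\label{entropy}
For $0<\eps\le\rho$, the family $\cC_\rho$ can be divided into at most $\exp\{c\,\eps^{-(d-1)/2}\log(4R/\eps)\}$ classes of $\delta_H$--diameter at most $2\eps$.
\end{cor}
\begin{proof}
Fix a representation $C=A+b_\rho$ of each member, and classify it by the integers $\lfloor\dist(p,A)/\eps\rfloor\le3R/\eps$, $p\in P_\eps$. Let $C'=A'+b_\rho$ be in the class of $C$, and let $g\in C$. Choose $z\in A$ with $\|z-g\|\le\rho$, and $p$ as in Proposition \ref{portal}. Then
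$$
\dist(g,A')\le\|g-p\|+\dist(p,A)+\eps<\rho+2\eps .
$$
Thus $C\subseteq C'+b_{2\eps}$, and symmetrically.
\end{proof}

Let $B$ be a stationary RaCS and, for closed $U$, let $\frakF_U$ be the $\sigma$--algebra generated by $B\cap U$. Let $\alpha(k,r)$ be the supremum of $|\Prob(E\cap E')-\Prob(E)\Prob(E')|$ over $E\in\frakF_U$ and $E'\in\frakF_{U'}$, where $U$ can be covered by $k$ unit balls and $\dist(U,U')\ge r$. Two variables of modulus at most one, measurable with respect to such $\sigma$--algebras, have covariance at most $16\alpha(k,r)$ in modulus. We shall use the condition
\begin{equation}\label{mix}
\alpha(k,r)\le c\,k^{\beta}r^{-d-\eta}\qquad(k,r\ge1),\quad\text{for some }\beta,\eta>0 .
\end{equation}
It implies that $B$ is mixing. We say that $B$ has \emph{finite range} if, for some $r$, $\alpha(k,r)=0$ for all $k$.

\begin{pro}\label{run}
Assume \eqref{mix}, and let $q_0=Q_B(b_s)>0$. Let $x_1,\dots,x_m$ be non--random points at mutual distances at least $h>0$. Let $M$ be the largest $t\in\{0,\dots,m\}$ such that $B$ hits $x_j+b_s$ for all $j\le t$. Then $\E M\le c$, where $c$ depends only on $d$, $s$, $h$ and the law of $B$.
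\end{pro}
\begin{proof}
Fix $\lambda\in(1/(d+\eta),1/d)$. A greedy choice among $x_1,\dots,x_t$ gives at least $c\,t^{1-\lambda d}$ points at mutual distances at least $t^\lambda$. Let $\pi_j$ be the probability that $B$ hits the balls about the first $j$ chosen points. By \eqref{mix}, for large $t$, $\pi_j\le(1-q_0)\pi_{j-1}+c\,t^{-\lambda(d+\eta)}$. Hence
$$
\Prob(M\ge t)\le(1-q_0)^{c\,t^{1-\lambda d}}+c\,q_0^{-1}t^{-\lambda(d+\eta)},
$$
which is summable in $t$.
\end{proof}

The next proposition is a version for arrays of Bolthausen's theorem \cite{bol}. We recall his argument, since our variables will not be stationary.

\begin{pro}\label{clt}
Assume \eqref{mix}. Let $v_n\to\infty$, and let $J_n\subset\bbZ^d$ have at most $c\,v_n$ elements. Let $\zeta_{n,j}$, $j\in J_n$, be real, centred, uniformly bounded and $\frakF_{j+b_s}$--measurable, with $s$ fixed. If the variance of $S_n=v_n^{-1/2}\sum_j\zeta_{n,j}$ tends to $\sigma^2\ge0$, then $S_n$ converges in law to $N(0,\sigma^2)$.
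\end{pro}
\begin{proof}
We drop the index $n$. Take $m=v^{\lambda/2}$, with $\lambda$ as in the previous proof, and put
$$
S^{j}=v^{-1/2}\sum_{\|k-j\|\le m}\zeta_k,\qquad V=v^{-1/2}\sum_j\zeta_jS^{j}.
$$
Since $|\E\zeta_j\zeta_k|\le c(1+\|j-k\|)^{-d-\eta}$, we have $\E V\to\sigma^2$ and $\E(S^{j})^2\le c\,m^d/v$.

Consider $\Cov(\zeta_j\zeta_k,\zeta_{j'}\zeta_{k'})$ with $\|j-k\|,\|j'-k'\|\le m$. If $\|j-j'\|>3m$, its modulus is at most $c\|j-j'\|^{-d-\eta}$. Otherwise $k,j',k'$ lie within $4m$ of $j$ and, as $\zeta_j$ is centred, its modulus is at most $c(1+\dist(j,\{k,j',k'\}))^{-d-\eta}$. Summing, $\Var V\le c\,m^{2d}/v\to0$. Now
$$
Se^{\ii tS}=\ii tVe^{\ii tS}+v^{-1/2}\sum_j\zeta_je^{\ii tS}\bigl(1-e^{-\ii tS^{j}}-\ii tS^{j}\bigr)+v^{-1/2}\sum_j\zeta_je^{\ii t(S-S^{j})}.
$$
The last two terms have expectations $O(t^2m^dv^{-1/2})$ and $O(v^{1/2}m^{-d-\eta})$, and both tend to zero. So $\varphi(t)=\E e^{\ii tS}$ satisfies $\varphi'(t)+t\sigma^2\varphi(t)\to0$ locally uniformly. Integrating the derivative of $e^{\sigma^2t^2/2}\varphi(t)$ gives $\varphi(t)\to e^{-\sigma^2t^2/2}$.
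\end{proof}

\section{One step of a Birth--and--Growth process}\label{s2}

The process of \cite{abc} obeys the recursion $\Theta_k=(\Theta_{k-1}+G_k)\cup B_k$, and inference is based on two consecutive states. Accordingly, let $X$ and $B$ be RaCS and put
$$
Z=X+G,\qquad Y=Z\cup B .
$$
Only $X$ and $Y$ are observed. The following two assumptions are always in force.
\begin{itemize}
\item[\textbf{(A-1)}] $G$ is a non--random compact set with $0\in G\subseteq K$, where $K\subseteq b_R$ is a known compact set.
\item[\textbf{(A-2)}] $B$ is stationary and independent of $X$, and $\Prob(0\notin B)>0$.
\end{itemize}
The last requirement only excludes the case $B=\R^d$ a.s. It implies $Q_B(b_s)>0$ for small $s$. We do not require $G$ to be the largest set with $X+G\subseteq Y$. The next two assumptions are used only where they are mentioned.
\begin{itemize}
\item[\textbf{(A-3)}] The pair $(X,B)$ is stationary and jointly ergodic.
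\item[\textbf{(A-4)}] $B$ satisfies \eqref{mix}.
\end{itemize}
Informally, (A-4) says that distant births are almost independent. When it holds, (A-3) just means that $X$ is stationary and ergodic, so the old crystals may have long--range dependence.

Poisson point processes and Boolean models with uniformly bounded grains have finite range. More generally, (A-4) holds for a Boolean model whose typical grain has a circumradius $\varrho$ with $\E\varrho^{2d+\eta}<\infty$. Indeed, the dependence between $B\cap U$ and $B\cap U'$ comes only from the grains hitting both sets, and their mean number is at most $c\,k\,\E[(1+\varrho)^d\mathbf 1\{2\varrho\ge r\}]$.

\begin{oss}
If $G$ is random and $B$ is independent of $(X,G)$, the results below apply conditionally on $G$, whenever their hypotheses hold for the conditional law.
\end{oss}

\section{Estimators of $G$ and the lost volume}\label{s3}

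For an open set $U$, the growth vectors compatible with the data in $U$ form the set
$$
\Gamma(U)=\{g\in K:(X+g)\cap U\subseteq Y\}=K\cap\bigcap_{x\in X}\bigl((Y\cup U^c)-x\bigr).
$$
It is compact, contains $G$, and decreases as $U$ increases. It is a RaCS, because the intersection may be taken over a dense sequence of measurable selections of $X$. For a compact convex window $W$, put
\begin{gather*}
W^+=\{x:\dist(x,W)<1\},\qquad W^-=\{x:\dist(x,W^c)>2R\},\\
D=\{x:x+b_{5R}\subseteq W\},\qquad v=|D| .
\end{gather*}
Note that $D+b_{2R}\subseteq W^-$. We fix a convex averaging sequence $\{W_n\}$ and write $D_n$ and $v_n$ accordingly. Then $\{D_n\}$ is also a convex averaging sequence, and $v_n\sim|W_n|$.

\begin{defi}
A RaCS $\hG_W$ is an \emph{admissible estimator} of $G$ if $\Gamma(W^+)\subseteq\hG_W\subseteq\Gamma(W^-)$.
\end{defi}

The two estimators of \cite{abc} are
\begin{align*}
\hG^1_W&=\{g\in K:\ x+g\in Y\cap W\text{ for all }x\in X\text{ with }x+K\subseteq W\},\\
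\hG^2_W&=\bigl\{g\in K:\ (X\cap W)+g\subseteq(Y\cap W)\cup\overline{((X\cap W)+K)\setminus W}\bigr\}.
\end{align*}
Both are admissible. Indeed, $(X+g)\cap W\subseteq Y$ implies both defining conditions. Conversely, let $x\in X$, $g\in K$ and $x+g\in W^-$. Then $x\in x+K\subseteq W$ and $x+g$ is interior to $W$, so either condition forces $x+g\in Y$. From now on $\hG_W$ is any admissible estimator.

The set $G$ need not be identifiable. The following proposition shows that $Z$ is.

\begin{pro}\label{ident}
Assume (A-3). Let $\{U_n\}$ be increasing open sets whose union contains every $W_n^-$. Almost surely, for every $\eps>0$ and all large $n$,
$$
Z\subseteq X+\Gamma(U_n)\subseteq Z+b_\eps .
$$
\end{pro}
\begin{proof}
Let $G^*=\{g\in K:X+g\subseteq Z\text{ a.s.}\}\supseteq G$. Since $Z$ is closed, $G^*$ is compact, and a countable dense subset shows that $X+G^*=Z$ a.s. Choose $\delta_0\in(0,R]$ with $Q_B(b_{2\delta_0})>0$.

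Fix $g\in K\setminus G^*$. The event $X+g\not\subseteq Z$ is covered by the events
$$
\{(X+g)\cap(a+b_\delta)\ne\emptyset,\ Z\cap(a+b_{2\delta})=\emptyset\},
$$
with $a$ and $\delta\in(0,\delta_0)$ rational. One of them has positive probability, and by stationarity we may take $a=0$. By independence, the probability remains positive when $Z$ is replaced by $Y$. By \eqref{erg}, there is almost surely $x\in\bigcup_nD_n$ such that $X+g$ hits $x+b_\delta$ and $Y$ misses $x+b_{2\delta}$. For large $n$ the latter ball lies in $U_n$, and then $\Gamma(U_n)$ misses $g+b_\delta$.

Finitely many of the non--random balls $g+b_\delta$ cover the compact set $\{g\in K:\dist(g,G^*)\ge\eps\}$. Hence, almost surely, $\Gamma(U_n)\subseteq G^*+b_\eps$ for large $n$. It suffices to consider rational $\eps$.
\end{proof}

For rates we need a quantitative statement. Call $x\in D$ \emph{lost} if $x+C$ misses $Z$ but hits $X+\hG_W$. The \emph{lost volume} is
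$$
L_W(C)=\int_D\bigl(\chi_{Z,C}-\chi_{X+\hG_W,C}\bigr)\,dx .
$$
By \eqref{lip} it is continuous on $\cC_\rho$, so its supremum over $\cC_\rho$ is measurable. Put
$$
r_d(v)=\begin{cases}v^{-1},&d\le2,\\ v^{-1}\log v,&d=3,\\ v^{-2/(d-1)},&d\ge4.\end{cases}
$$
In the next theorem $X$ need not even be stationary.

\begin{teo}\label{lost}
Assume (A-4), let $0<\rho\le R$, and suppose that $D$ contains a cube of side $2$. Then
$$
\E\sup_{C\in\cC_\rho}\frac{L_W(C)}{v}\le c\,r_d(v),
$$
where $c$ depends only on $d$, $R$, $\rho$ and the law of $B$.
\end{teo}
\begin{proof}
By conditioning we may take $X$ non--random, and also non--empty, since otherwise nothing is lost. Decreasing $\rho$, we may suppose $Q_B(b_{3\rho})>0$.

Put $D^*=D+b_{R-\rho}$. Take a grid of closed cubes of diameter $\rho$, and keep the cubes that meet $D^*$; there are at most $c\,v$ of them. Call a cube \emph{occupied} if $B$ hits the ball of radius $3\rho$ about its centre. For a cube $I$ and $0<\eps\le\rho$, consider the non--random compact set
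$$
I_\eps=\{x\in I\cap D^*:\dist(x,Z)\ge\rho+\eps\}.
$$
Call $I$ \emph{$\eps$--bad} if some $x\in I_\eps$ has $\dist(x,X+\hG_W)\le\rho$. Let $N(\eps)$ be the number of $\eps$--bad cubes.

\emph{STEP (1).} We show that $\E N(\eps)\le c\,\eps^{-(d-1)/2}$. For each $p\in P_\eps$, list the cubes with $I_\eps\neq\emptyset$ by non--decreasing value of $\dist(I_\eps,X+p)$, breaking ties in a fixed way. Let $M_p$ be the length of the initial run of occupied cubes in this list. The list is non--random, so $\E M_p\le c$ by Proposition \ref{run}.

Let $I$ be $\eps$--bad. There are $x\in I_\eps$, $y\in X$ and $g\in\hG_W$ with $\|x-y-g\|\le\rho$. Proposition \ref{portal} gives $p\in P_\eps$ with
$$
\|x-y-p\|+\|p-g\|<\rho+\eps .
$$
Let $I'$ be $I$ or any earlier cube in the list of $p$. There are $x'\in I'_\eps$ and $y'\in X$ with $\|x'-y'-p\|\le\|x-y-p\|$. By the triangle inequality,
$$
\|x'-(y'+g)\|<\rho+\eps\le2\rho .
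$$
Thus $y'+g\in D+b_{2R}\subseteq W^-$. As $g\in\Gamma(W^-)$, we get $y'+g\in Y$. On the other hand $y'+g\notin Z$, because $x'\in I'_\eps$. Hence $y'+g\in B$, and $I'$ is occupied.

So $I$ belongs to the initial run of the list of $p$. It follows that $N(\eps)\le\sum_{p\in P_\eps}M_p$, which proves the claim.

\emph{STEP (2).} Let $\eps_k=2^{-k}\rho$, let $C=A+b_\rho\in\cC_\rho$, and put $t(x)=\dist(x,Z+\check A)$. If $x$ is lost, then $t(x)>\rho$ and $\dist(x+a,X+\hG_W)\le\rho$ for some $a\in A$. If moreover $t(x)>\rho+\eps_k$, then any cube containing $x+a$ is $\eps_k$--bad, and $x$ lies within $R$ of its centre.

Therefore the lost points with $t(x)>\rho+\eps_0$ have volume at most $|b_R|N(\eps_0)$. For $k\ge1$, those with $\rho+\eps_k<t(x)\le\rho+\eps_{k-1}$ have volume at most $c\,\eps_kN(\eps_k)$, by \eqref{sh}. These bounds do not depend on $C$. By Step (1) and $N(\eps)\le c\,v$,
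$$
\E\sup_{C\in\cC_\rho}L_W(C)\le c\sum_{k\ge0}2^{-k}\min\bigl\{v,\,2^{k(d-1)/2}\bigr\}.
$$
For $d\le2$ the series is bounded. For $d\ge3$, split it at $2^k=v^{2/(d-1)}$. This gives $O(\log v)$ for $d=3$ and $O(v^{1-2/(d-1)})$ for $d\ge4$.
\end{proof}

The following examples show that the order $r_d$ is attained for $d\ge4$, and that some condition on the test set is needed. We do not know whether the logarithm is necessary for $d=3$.

In both examples $R=2$, $K=b_2$, and $B$ is the Boolean model with unit intensity and grain $b_{4\sqrt d}$. Let $\ell=20\sqrt d$, let $u$ be uniform on $[0,1]^d$, and consider the sites $z_i=\ell(i+u)$, $i\in\bbZ^d$, with the disjoint balls $H_i=z_i+b_{3\sqrt d}$. The set $X$ will be built from i.i.d.\ marks attached to the sites, with $u$, the marks and $B$ independent. Thus $X$ is stationary and ergodic, and (A-1)--(A-4) hold.

We argue conditionally on $u$. Call a site $i$ \emph{covered} if a germ of $B$ lies within $\sqrt d$ of $z_i$; then $H_i\subseteq B$. Sites are covered independently, with a common probability $\pi_0>0$. The sets
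$$
J_n=\{i:H_i\cap W_n^+\ne\emptyset\},\qquad J'_n=\{i:H_i\subseteq D_n\}
$$
both have $(1+o(1))v_n/\ell^d$ elements.

\begin{es}\label{ex1}
Let $d\ge4$ and $G=C=b_1$. Let the marks $\vartheta_i$ be uniformly distributed orthogonal matrices, and let $X$ be the complement of $\bigcup_i(z_i+\vartheta_i(-3,3)^d)$. The sets $X$, $G$, $B$ and $Y$ are regular closed, i.e.\ closures of their interiors. We claim that
\begin{equation}\label{low1}
\Prob\bigl(L_{W_n}(C)\ge c\,v_n\,r_d(v_n)\bigr)\to1 .
\end{equation}
Note that $Z^c=\bigcup_i(z_i+\vartheta_i(-2,2)^d)$, and that $x+C$ misses $Z$ exactly when $x\in\bigcup_i(z_i+\vartheta_i(-1,1)^d)$.

Let $\delta=a\,v_n^{-1/(d-1)}$, and let $e_1,\dots,e_d$ be the standard basis. Call two distinct sites $i,j\in J_n$ \emph{aligned} if $|\langle\vartheta_ie_k,\vartheta_je_l\rangle|>\cos\delta$ for some $k,l$. This event has probability at most $c\,\delta^{d-1}$ and is independent of $\vartheta_i$. So the events attached to different unordered pairs are pairwise independent, and the number of aligned pairs has mean and variance at most $c\,a^{d-1}v_n$. Fix $a>0$ small. By Chebyshev's inequality, with probability tending to one, at least $\pi_0v_n/(4\ell^d)$ sites of $J'_n$ are covered and aligned with no other site.

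Let $i$ be such a site and put $g=\vartheta_ie_1/\cos\delta$, which lies in $K$ for large $n$. Suppose that $y\in X$ and $y+g\in W_n^+\setminus Y$. Then $y+g\in z_j+\vartheta_j(-2,2)^d$ for some $j\in J_n$, and $j\ne i$ because $i$ is covered. Since $g\in\vartheta_j[-1,1]^d$, we get $y\in z_j+\vartheta_j(-3,3)^d$, a contradiction. Hence $g\in\Gamma(W_n^+)\subseteq\hG_{W_n}$.

In the coordinates with origin $z_i$ and axes $\vartheta_ie_k$, the set $X+g$ contains $\{-3+1/\cos\delta\}\times[-3,3]^{d-1}$. So every $x\in(-1,1)^d$ with $x_1\le-2+1/\cos\delta$ is lost. These points have volume $2^{d-1}(1/\cos\delta-1)\ge\delta^2$. Summing over the sites gives \eqref{low1}.
\end{es}

\begin{es}\label{ex2}
Let $d\ge1$ and $C=\{0\}$, and let $a_n\to0$ with $a_n\ge v_n^{-1/4}$. We construct $X$ and $G$ such that
\begin{equation}\label{low2}
\Prob\bigl(L_{W_n}(C)\ge c\,v_n\sqrt{a_n}\bigr)\to1 .
\end{equation}
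Consider the subsets of $[0,1]$
$$
G_0=\Bigl\{\sum_{l\ge1}\omega_l8^{-l}:\omega_l\in\{0,1\}\Bigr\},\qquad A_k=8^{-k}\bigl(\{0,\dots,8^k-1\}+[0,1/7]\bigr),
$$
and the numbers $g_k=8^{-k}/2$, for $k\ge1$. Then
\begin{equation}\label{cantor}
A_j+g_k\subseteq A_j+G_0\quad(j\ne k),\qquad(A_k+g_k)\cap(A_k+G_0)=\emptyset .
\end{equation}
For $j<k$, use $0\le g_k\le8^{-j}/7$ and $A_j+[0,8^{-j}/7]=A_j+\{0,8^{-j}/7\}\subseteq A_j+G_0$. For $j>k$, $g_k$ is a multiple of $8^{-j}$ in $[0,1/8]$, so $A_j+g_k\subseteq A_j+\{0,1/8\}\subseteq A_j+G_0$. Finally, $8^k(A_k+G_0)\subseteq\bbZ+[0,2/7]$, whereas $8^k(A_k+g_k)\subseteq\bbZ+[1/2,9/14]$.

Let the marks $k_i$ be positive integers, and put
$$
G=G_0\times\{0\}^{d-1},\qquad X=\bigcup_iX_i,\qquad X_i=z_i+A_{k_i}\times[0,1]^{d-1}.
$$
Let $N_n$ be the number of covered sites $i\in J'_n$ whose mark occurs only once in $J_n$. For such a site, let $g=g_{k_i}e_1$. Then $X_i+g\subseteq H_i\subseteq B$ and, by \eqref{cantor}, $X_j+g\subseteq Z$ for every other $j\in J_n$. Hence $g\in\Gamma(W_n^+)$. By \eqref{cantor} again, $X_i+g$ misses $Z$, so all its points are lost. Its volume is $1/7$, whence $L_{W_n}(C)\ge N_n/7$.

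It remains to choose the law of the marks. Take $n_1<n_2<\cdots$ with $a_n\le4^{-j}$ for $n\ge n_j$. For each $j\ge1$, divide a mass $2^{-j}$ among finitely many new integers, giving each at most $1/(2v_{n_{j+1}})$. Let $n$ be large, so that $J_n$ has at most $v_n$ elements, and let $n_j\le n<n_{j+1}$. A given site has a mark of the $j$--th group that is not repeated in $J_n$ with probability at least $2^{-j-1}\ge\sqrt{a_n}/2$. Thus $\E N_n\ge c\,v_n\sqrt{a_n}\ge c\,v_n^{7/8}$. Changing the mark and the covering of one site changes $N_n$ by at most $3$, so $\Var N_n\le c\,v_n$ by the Efron--Stein inequality. Chebyshev's inequality gives \eqref{low2}.
\end{es}

\section{Limit Theorems for the Hitting Function of $B$}\label{s4}

For a closed set $F$, let $\hQ_{F,n}(C)=v_n^{-1}\int_{D_n}\chi_{F,C}\,dx$. With the convention $0/0=0$, define for every test set $C$
$$
\tQ_n(C)=\frac{\hQ_{Y,n}(C)}{\hQ_{X+\hG_{W_n},n}(C)},\qquad Q^\circ_n(C)=\frac{\hQ_{Y,n}(C)}{\hQ_{Z,n}(C)} .
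$$
The first ratio is the estimator of \cite{abc}. The compact set by which the window is eroded there is chosen here as $b_{5R}$, so that with $\hG^1$ or $\hG^2$ only data in $W_n$ are used. The second ratio is the \emph{oracle}: it could be computed if $G$ were known.

On $D_n$ we have $\chi_{Y,C}\le\chi_{X+\hG_{W_n},C}\le\chi_{Z,C}$, so both ratios lie in $[0,1]$. Subtracting them we obtain, whenever $\hQ_{Z,n}(C)>0$,
\begin{equation}\label{comp}
Q^\circ_n(C)\,\frac{L_{W_n}(C)}{v_n}\ \le\ \tQ_n(C)-Q^\circ_n(C)\ \le\ \frac{L_{W_n}(C)}{v_n\,\hQ_{Z,n}(C)} .
\end{equation}
Put $\xi_C=\chi_{B,C}-Q_B(C)$. Since $\chi_{Y,C}=\chi_{Z,C}\,\chi_{B,C}$,
\begin{equation}\label{Sn}
S_n(C):=v_n^{-1/2}\int_{D_n}\chi_{Z,C}\,\xi_C\,dx=\sqrt{v_n}\;\hQ_{Z,n}(C)\bigl(Q^\circ_n(C)-Q_B(C)\bigr).
\end{equation}
Call a test set $C$ \emph{visible} if $Q_Z(C)>0$.

\begin{teo}\label{cons}
(1) Under (A-3), $\tQ_n(C)\to Q_B(C)$ a.s.\ for every visible $C$.

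\noindent(2) Let $B$ be ergodic. If $B$ is weakly mixing, the conclusion of (1) holds for every stationary ergodic $X$. If it is not, there are $R$, $K$, $G$, a stationary ergodic $X$ and a visible $C$ for which $\tQ_n(C)$ does not converge to $Q_B(C)$, even in probability.
\end{teo}
\begin{proof}
(1) Apply Proposition \ref{ident} with $U_n=W_n^-$. Almost surely, for every $\eps>0$ and large $n$,
$$
\hQ_{Z,n}(C+b_\eps)\le\hQ_{X+\hG_{W_n},n}(C)\le\hQ_{Z,n}(C).
$$
By \eqref{erg}, letting $\eps\downarrow0$ along a sequence, the middle term tends to $Q_Z(C)>0$. Moreover $\hQ_{Y,n}(C)\to Q_Y(C)=Q_Z(C)Q_B(C)$.

(2) In the weakly mixing case (A-3) holds. Otherwise take $\theta$ and $\phi$ as in \eqref{eig}; then $\E\phi(B)=0$. The events $\{B\cap C=\emptyset\}$, with $C$ compact, are stable under intersection and generate $\sigma(B)$, so their indicators span a dense subspace of $L^2$. Hence some non--empty compact $C$ has $\kappa=\E[\xi_C(0)\overline{\phi(B)}]\ne0$. By stationarity, $\E[\xi_C(x)\overline{\phi(B)}]=\kappa e^{\ii\langle\theta,x\rangle}$.

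Take $R$ large and $G=K=b_1$, so that $\tQ_n=Q_n^\circ$. Let
$$
X=\{x:\langle\theta,x\rangle\in u+[0,s]+2\pi m\bbZ\},
$$
where $m$ is a positive integer and $u$ is uniform on $[0,2\pi m]$ and independent of $B$. Then $x+C$ hits $Z$ exactly when $\langle\theta,x\rangle\in u+\Lambda+2\pi m\bbZ$, where $\Lambda=[-\|\theta\|,s+\|\theta\|]-\langle\theta,C\rangle$. For large $s$, $\Lambda$ is an interval. Choose $s$ so that its length is an odd multiple of $\pi$, and then $m$ with $2\pi m$ larger than this length. Then $C$ is visible and, averaging a periodic function,
$$
\Bigl|\E\bigl[v_n^{-1/2}S_n(C)\overline{\phi(B)}\,\big|\,X\bigr]\Bigr|=\frac{|\kappa|}{v_n}\Bigl|\int_{D_n}\chi_{Z,C}(x)e^{\ii\langle\theta,x\rangle}dx\Bigr|\longrightarrow\frac{|\kappa|}{\pi m}>0 .
$$
So the bounded variables $v_n^{-1/2}S_n(C)$ do not tend to zero in probability, and \eqref{Sn} concludes the proof.
\end{proof}

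\begin{oss}
The proof of (1) uses only the ergodicity of $Y$ and $Z$ and the eventual inclusion $X+\hG_{W_n}\subseteq Z+b_\eps$. The argument in \cite{abc} also relies on the ergodicity of $Y$ and $Z$, and on $Q_Y(C)>0$. There the inclusion follows from $\delta_H(\hG_{W_n},G)\to0$. So the regularity hypotheses are superfluous in that setting too. Part (2) shows that ergodicity of $X$ and of $B$ separately cannot replace (A-3).
\end{oss}

Under (A-4), the function
$$
\gamma_{C,C'}(h)=\E\,\xi_C(0)\xi_{C'}(h)=Q_B(C\cup(h+C'))-Q_B(C)Q_B(C')
$$
is integrable. Our limit is the centred Gaussian process $\Xi$, indexed by the visible test sets, with covariance
\begin{equation}\label{cov}
\E\,\Xi(C)\Xi(C')=\frac1{Q_Z(C)Q_Z(C')}\int_{\R^d}Q_Z(C\cup(h+C'))\,\gamma_{C,C'}(h)\,dh .
\end{equation}
For $\tau>0$, let $\cC_{\rho,\tau}=\{C\in\cC_\rho:Q_Z(C)\ge\tau\}$. Convergence in the space $\ell^\infty(\cC_{\rho,\tau})$ of bounded functions, and bounds on suprema, are understood with outer probabilities, as in \cite{vw}.

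By \eqref{lip}, for large $n$ the functions $\hQ_{Z,n}$ are Lipschitz on $\cC_\rho$ with a common non--random constant. Under (A-3), taking expectations in \eqref{lip} shows that $Q_Z$ and $Q_B$ are Lipschitz too. Since $\cC_\rho$ is totally bounded, \eqref{erg} then yields
\begin{equation}\label{unif}
\sup_{C\in\cC_\rho}|\hQ_{Z,n}(C)-Q_Z(C)|\to0\quad\text{a.s.}
\end{equation}

\begin{pro}\label{oracle}
Assume (A-3) and (A-4). The finite--dimensional distributions of $\sqrt{v_n}(Q^\circ_n-Q_B)$ on the visible test sets converge to those of $\Xi$. If $d\le4$ and $B$ has finite range, convergence in law holds in $\ell^\infty(\cC_{\rho,\tau})$.
\end{pro}
\begin{proof}
By independence,
$$
\E[S_n(C)S_n(C')\,|\,X]=\int\gamma_{C,C'}(h)\Bigl[\frac1{v_n}\int_{D_n\cap(D_n-h)}\chi_{Z,C}(x)\chi_{Z,C'}(x+h)\,dx\Bigr]dh .
$$
For each $h$, the bracket tends a.s.\ to $Q_Z(C\cup(h+C'))$, by \eqref{erg}. By Fubini's theorem and dominated convergence, the conditional covariance tends a.s.\ to the integral in \eqref{cov}.

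Fix finitely many test sets, and a realization of $X$ for which these limits hold. Split the integral in \eqref{Sn} over the unit lattice cubes. Proposition \ref{clt} then applies to every linear combination of the $S_n(C)$. The limit law does not depend on $X$, so the convergence also holds unconditionally. The first claim follows from \eqref{Sn} and $\hQ_{Z,n}(C)\to Q_Z(C)$.

Now let $B$ have finite range and let $C,C'\in\cC_\rho$. Given $X$, the contribution of each unit cube to $\sqrt{v_n}(S_n(C)-S_n(C'))$ is centred. By \eqref{lip}, applied to $Z$ and $B$, it is bounded by $c\,\delta_H(C,C')$. The cubes can be divided into a bounded number of classes, within each of which the contributions are conditionally independent. Hoeffding's inequality gives, for large $n$,
$$
\Prob\bigl(|S_n(C)-S_n(C')|>t\,\delta_H(C,C')\bigr)\le2e^{-ct^2},\qquad t>0 .
$$
For a process with continuous paths and such increments, Dudley's inequality bounds the expected oscillation at scale $\delta$ by a multiple of the integral, over $(0,\delta)$, of the square root of the metric entropy (see \cite[Section 2.2]{vw}). By Corollary \ref{entropy}, for small $\delta$,
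$$
\E\sup_{\delta_H(C,C')\le\delta}|S_n(C)-S_n(C')|\le c\int_0^\delta\eps^{-(d-1)/4}\sqrt{\log(1/\eps)}\,d\eps .
$$
For $d\le4$ the right side tends to zero with $\delta$. Thus $S_n$ is asymptotically equicontinuous on a totally bounded set. Together with finite--dimensional convergence, this gives convergence in law in $\ell^\infty(\cC_{\rho,\tau})$ \cite[Theorems 1.5.4 and 1.5.7]{vw}. We conclude by \eqref{Sn} and \eqref{unif}.
\end{proof}

We can now say when the estimator of \cite{abc} behaves like the oracle.

\begin{teo}\label{main}
Assume (A-3) and (A-4), and let $0<\rho\le R$ and $\tau>0$.
\begin{enumerate}
\item[(1)] In every dimension, $\sup_{C\in\cC_{\rho,\tau}}|\tQ_n(C)-Q^\circ_n(C)|=O_\Prob(r_d(v_n))$.
\item[(2)] If $d\le4$, the finite--dimensional distributions of $\sqrt{v_n}(\tQ_n-Q_B)$ on $\cC_{\rho,\tau}$ converge to those of $\Xi$. If moreover $B$ has finite range, convergence in law holds in $\ell^\infty(\cC_{\rho,\tau})$.
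\item[(3)] If $d\ge5$, then $\tQ_n(C)-Q_B(C)=O_\Prob(v_n^{-2/(d-1)})$ for each $C\in\cC_{\rho,\tau}$.
\end{enumerate}
Conversely, there are models satisfying (A-1)--(A-4), with $B$ a Boolean model of equal balls and $C$ visible, that have the following properties.
\begin{enumerate}
\item[(4)] For each $d\ge5$, there is one with $G=C=b_1$ in which $\sqrt{v_n}(\tQ_n(C)-Q_B(C))$ has no centred normal limit. If $d\ge6$, it also satisfies $\Prob(\tQ_n(C)-Q_B(C)\ge c\,v_n^{-2/(d-1)})\to1$.
\item[(5)] For each $d\ge1$ and each sequence $a_n\to0$, there is one with $C=\{0\}$ in which $\Prob(\tQ_n(C)-Q_B(C)\ge a_n)\to1$.
\end{enumerate}
\end{teo}
\begin{proof}
(1) By \eqref{unif}, almost surely $\hQ_{Z,n}\ge\tau/2$ on $\cC_{\rho,\tau}$ for large $n$. Combine \eqref{comp} with Theorem \ref{lost} and Markov's inequality.

(2), (3) We have $\sqrt v\,r_d(v)\to0$ for $d\le4$, and $r_d(v)\ge v^{-1/2}$ for $d\ge5$ and $v\ge1$. So both claims follow from (1) and Proposition \ref{oracle}.

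(4) In Example \ref{ex1}, $Q_n^\circ(C)\to Q_B(C)>0$. By \eqref{comp} and \eqref{low1}, there is $c_1>0$ such that, with probability tending to one,
$$
\sqrt{v_n}\bigl(\tQ_n(C)-Q_B(C)\bigr)\ge\sqrt{v_n}\bigl(Q^\circ_n(C)-Q_B(C)\bigr)+c_1v_n^{\frac12-\frac2{d-1}} .
$$
The first term on the right converges in law to $\Xi(C)$. For $d\ge5$, the left side therefore exceeds $c_1/2$ with a probability whose lower limit is at least $\Prob(\Xi(C)>-c_1/2)>1/2$. This excludes a centred normal limit. For $d\ge6$ the last term tends to infinity, which gives the second claim.

(5) We may increase $a_n$ so that $a_n\ge v_n^{-1/4}$. In Example \ref{ex2}, \eqref{comp}, \eqref{low2} and Proposition \ref{oracle} give $\tQ_n(C)-Q_B(C)\ge c\sqrt{a_n}-O_\Prob(v_n^{-1/2})$ with probability tending to one. The right side exceeds $a_n$ with probability tending to one.
\end{proof}

\paragraph{A corrected estimator.}
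In both examples $X+\hG_W$ exceeds $Z$ inside $B$. This lowers the denominator of $\tQ_n$ and leaves the numerator unchanged. To remove the effect, we estimate $G$ in a small pilot region and use the resulting set in both terms of the ratio, away from that region. For large $n$, let
$$
U_n=\{x\in W_n^-:\|x\|<\log v_n\},\qquad D'_n=\{x\in D_n:\|x\|>v_n^{1/d}/\log v_n\},
$$
and define
$$
Z_n=X+\Gamma(U_n),\qquad\oQ_n(C)=\frac{\int_{D'_n}\chi_{Y\cup Z_n,C}\,dx}{\int_{D'_n}\chi_{Z_n,C}\,dx}.
$$
This estimator depends only on $K$, $R$ and the data in $W_n$. In particular, it does not involve the constants in \eqref{mix}.

\begin{teo}\label{corr}
Assume (A-3) and (A-4). For every $d\ge1$ and every visible test set $C$,
$$
\sqrt{v_n}\bigl(\oQ_n(C)-Q^\circ_n(C)\bigr)\to0\quad\text{in probability.}
$$
Hence the finite--dimensional distributions of $\sqrt{v_n}(\oQ_n-Q_B)$ on the family of all visible test sets converge to those of $\Xi$.
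\end{teo}
\begin{proof}
Write $\xi=\xi_C$ and $\gamma=\gamma_{C,C}$. Since $Z\subseteq Z_n$, we have $Y\cup Z_n=B\cup Z_n$, and $\Delta_n=\chi_{Z,C}-\chi_{Z_n,C}$ takes values in $\{0,1\}$. When the denominator of $\oQ_n(C)$ is positive,
\begin{equation}\label{dec}
\sqrt{v_n}\bigl(\oQ_n(C)-Q_B(C)\bigr)=\frac{S_n(C)-v_n^{-1/2}\int_{D_n\setminus D'_n}\chi_{Z,C}\,\xi\,dx-v_n^{-1/2}\int_{D'_n}\Delta_n\,\xi\,dx}{v_n^{-1}\int_{D'_n}\chi_{Z_n,C}\,dx}.
\end{equation}

The sets $U_n$ increase to $\bigcup_nW_n^-$. By Proposition \ref{ident} and \eqref{erg}, for every $\eps>0$,
$$
\limsup_n\frac1{v_n}\int_{D_n}\Delta_n\,dx\le Q_Z(C)-Q_Z(C+b_\eps)\quad\text{a.s.}
$$
So $v_n^{-1}\int_{D_n}\Delta_n\,dx\to0$ almost surely and, being bounded, in mean. Also $|D_n\setminus D'_n|\le c\,v_n/(\log v_n)^d$. Thus the denominator in \eqref{dec} tends to $Q_Z(C)$. The second term of the numerator has second moment at most $\|\gamma\|_{L^1}|D_n\setminus D'_n|/v_n\to0$.

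For the third term, condition on $X$ and take $x,y\in D'_n$. The variable $\Delta_n(x)\Delta_n(y)$ is then determined by $B\cap b_{\log v_n}$. For large $n$, $\xi(x)\xi(y)$ is determined by the part of $B$ at distance at least $v_n^{1/d}/(2\log v_n)$ from this ball. By \eqref{mix}, with $\beta'=d\beta+d+\eta$,
$$
\bigl|\E[\Delta_n(x)\Delta_n(y)\xi(x)\xi(y)\,|\,X]\bigr|\le\E[\Delta_n(x)\,|\,X]\,|\gamma(y-x)|+c\,(\log v_n)^{\beta'}v_n^{-1-\eta/d}.
$$
Integrating over $x$, $y$ and $X$,
$$
\frac1{v_n}\,\E\Bigl(\int_{D'_n}\Delta_n\,\xi\,dx\Bigr)^2\le\frac{\|\gamma\|_{L^1}}{v_n}\,\E\int_{D_n}\Delta_n\,dx+c\,(\log v_n)^{\beta'}v_n^{-\eta/d}\longrightarrow0 .
$$
Since $S_n(C)$ is bounded in $L^2$, the quantity \eqref{dec} equals $S_n(C)/Q_Z(C)+o_\Prob(1)$. By \eqref{Sn}, so does $\sqrt{v_n}(Q^\circ_n(C)-Q_B(C))$. Proposition \ref{oracle} gives the last claim.
\end{proof}

\begin{oss}
No estimator improves uniformly on the order $v_n^{-1/2}$. Consider the Boolean models with grain $b_1$ and intensities $1$ and $1+v_n^{-1/2}$. Their values of $Q_B(C)$ differ by an amount of order $v_n^{-1/2}$. The laws of their germs in $W_n+b_1$ have Kullback--Leibler divergence at most $|W_n+b_1|/(2v_n)$, which is bounded. By Le Cam's two--point argument, no estimator has error $o_\Prob(v_n^{-1/2})$ under both.
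\end{oss}

\end{document}
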